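# WHEN REROUTING REDUCES THE NORMAL-FAN CHARGE: SHARP BOUNDS FOR BINARY DECISIONS WITH SEPARABLE AFFINE COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The causal incentive certificate for a hard optimizer follows a straight path from no effort to the realized response and charges every upward jump in regret. We determine how far this charge can be reduced by changing the path. Our setting has $N$ binary decision variables. Each variable's true and predicted costs are affine in its own action and differ by at most $\varepsilon$. The straight path can pay an exponential charge. Nevertheless, some monotone path flips each variable at most 55 times on average, weighted by the movement of its predicted cost. If these movements lie in $[\delta,1]$ and baseline predictions carry independent Gaussian noise of standard deviation $\sigma\le1$, the worst-case expected charge of the best monotone path has order $\varepsilon N\min\{N,(\delta+\sigma/\sqrt N)^{-1/2}\}$ for errors fixed before the noise is drawn. If errors may depend on the noise, $\sigma/N$ replaces $\sigma/\sqrt N$. Both lower bounds cover nonmonotone paths in the response box chosen with hindsight, and the first holds for unit-capacity flows.

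## 1 INTRODUCTION

Decision-focused learning judges a predictor by the regret of the optimizer that uses it (Elmachtoub & Grigas, 2022). When people respond to the predictor, a discrete optimizer changes its decision abruptly. Anonymous (2026, Proposition 4.6) accounts for these changes through the certificate

$$r(\text{response})-r(\text{no response})\le-m(\beta)E+J_{\rm fan}.$$

The first term credits total effort $E$ with beneficial share $\beta$. The second adds the positive regret jumps encountered when all actions are scaled up together. That work shows that the jump term cannot be deleted, but does not bound its size.

Consider a lender whose borrowers are repaying balances. The certificate imagines that everyone completes the same fraction of repayment at the same time. This schedule is an accounting choice, since the regret comparison involves only its endpoints. Another schedule might avoid most revisions of the lender's portfolio.

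We find the worst-case value of this freedom for binary decisions with separable affine costs. Suppose that predicted costs move by amounts in $[\delta,1]$, baseline predictions have independent Gaussian noise of scale $\sigma\le1$, and prediction errors are deterministic and at most $\varepsilon$. The expected charge of the best schedule then has worst-case order

$$\varepsilon N\cdot\min\Big\{N,\ \big(\delta+\sigma/\sqrt N\big)^{-1/2}\Big\}.$$

Regret never exceeds $\varepsilon N$, so the second factor measures the overhead of the certificate. The overhead is constant when all costs respond comparably. When some costs do not respond, it grows as $N^{1/4}$ even if the noise is as large as the largest response.

**Contributions.** Within this model, we prove three results.

- **A route with few flips.** Every binary linear problem admits a monotone path between any two cost vectors with a constant weighted average number of flips per variable.
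- **The sharp charge.** We determine the joint dependence on $N$, $\delta$ and $\sigma$ up to universal constants, for both deterministic and noise-dependent errors.
- **Barriers to every route.** We construct instances in which no path through the response box avoids the charge, although each action changes true and predicted cost equally.

Section 2 reviews related work. Sections 3–5 give the model, the results and the rerouting procedure. Section 6 discusses their scope. The appendices contain all proofs.

## 2 Related Work

**Parametric optimization and short paths.** Parametric binary programs can have exponentially many breakpoints (Carstensen, 1983). Proposition 4.1 adapts the parabola construction of Kortenkamp et al. (1997). Short edge paths on 0/1 polytopes arise from augmentation methods and pivot rules (Schulz & Weismantel, 2002; Black et al., 2025; Sanità, 2026). We borrow from this literature the idea of favoring the current vertex through a linear penalty on Hamming distance. Our objectives must, however, move monotonically between two prescribed vectors, and we count every changed coordinate. A bound of $O(N)$ pivots alone permits order $N^2$ such changes.

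**Smoothed analysis and regret geometry.** Beier et al. (2007) bound the expected number of bicriteria Pareto optima by $O(N^2\phi)$ for bounded coefficients of density at most $\phi$; see also Brunsch & Röglin (2015). Multiplying a general bound on the number of switches by the largest possible jump cannot give less than order $\varepsilon N^2$, because unconstrained variables already produce order $N$ switches. We bound the jumps directly. Our argument balances two budgets, as Bach & Huiberts (2025) do to obtain a $\sigma^{-1/2}$ bound under perturbed constraints. Ziliaskopoulos et al. (2026) study regret near walls of the normal fan, and Friedlander (2026) studies smoothed stability radii of 0/1 optima.

**Ingredients of the examples.** A link that is alternately filled and emptied appears in Zadeh (1973) and Brunsch et al. (2015). Our second example uses the small gaps familiar from the random energy model (Derrida, 1981) and the isolation argument of Beier & Vöcking (2006).

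## 3 Problem Setup: Routes and Switching Charges

**Running example: loans and a shared facility.** A lender funds more loans as borrowers improve. An odd number of loans requires a shared facility whose cost is underestimated. Regret jumps upward whenever the facility opens and downward whenever it closes. The certificate charges every opening and credits no closing. Theorem 4.5 realizes this pattern as a flow problem.

Let $Z\subseteq\{0,1\}^N$ be nonempty. Write $a_i\in[0,1]$ for the completed fraction of the response affecting variable $i$. Predicted and true costs are

$$\widehat c_i(a)=Y_i+d_ia_i,\qquad C_i(a)=\widehat c_i(a)+e_i(a_i),$$

where each $e_i$ is affine and $|e_i|\le\varepsilon$ on $[0,1]$. Thus an action may move true and predicted cost at different rates. The decision $z(a)$ minimizes $\widehat c(a)^\top z$ over $Z$, with ties broken by a fixed priority order. If $z^*(a)$ minimizes true cost, regret satisfies

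$$0\le r(a):=C(a)^\top\{z(a)-z^*(a)\}\le e(a)^\top\{z(a)-z^*(a)\}\le\varepsilon N.$$

A *route* is a continuous, piecewise linear path $\gamma:[0,1]\to[0,1]^N$ from $\mathbf 0$ to $\mathbf 1$. It is *monotone* if every coordinate is nondecreasing. The *ray* is $\gamma(t)=t\mathbf 1$.

A route has finitely many switch times $t\in(0,1)$. Let $\Delta_t$ be the right limit of the decision minus its left limit. Both limits minimize predicted cost at $\gamma(t)$, so the regret jump is $C^\top\Delta_t=e^\top\Delta_t$. Define the charge and the flip counts by

$$J(\gamma)=\sum_t\big[e(\gamma(t))^\top\Delta_t\big]_+,\qquad f_i(\gamma)=\sum_t|\Delta_{t,i}|.$$

The optimal true cost is continuous along the route. In the absence of endpoint ties, integrating between switches therefore gives

$$r(\mathbf 1)-r(\mathbf 0)=\int_0^1(z-z^*)^\top\dot C\,dt+\sum_te^\top\Delta_t\ \le\ \int_0^1(z-z^*)^\top\dot C\,dt+J(\gamma).\tag{1}$$

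On the ray, $J$ is the charge $J_{\rm fan}$ of Anonymous (2026). If that paper's coordinatewise envelope holds along another monotone route, it gives the same bound $-m(\beta)E$ on the integral.

For $\delta,\sigma\in[0,1]$, an *$(N,\delta,\sigma)$-instance* has deterministic $Z$, $d$ and $\bar y$, with

$$\delta\le|d_i|\le1,\qquad Y=\bar y+\sigma G,\qquad G\sim\mathcal N(0,I_N).$$

Its errors are *exogenous* if the functions $e_i$ are deterministic. They are *dependent* if they may be any measurable function of $G$. For these two classes, define $\Psi_{\rm ex}$ and $\Psi_{\rm dep}$ as

$$\sup_{\text{instances}}\ \mathbb E\ \inf_{\gamma\text{ monotone}}J(\gamma).$$

The route is chosen after all costs are known. The infimum is measurable, since it is semialgebraic in $(Y,e)$ for each fixed number of segments. We use $\circ$ for coordinatewise multiplication and set $0^{-1/2}=\infty$.

## 4 Sharp Switching Charges

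We first show that the ray can be exponentially wasteful (Proposition 4.1) and give a replacement (Theorem 4.2). Theorem 4.3 identifies the best possible order. It combines three routes (Proposition 4.4) with two barriers (Theorem 4.5).

### 4.1 The ray can be exponentially expensive

**Proposition 4.1 (Exponential charge).** *For $N=6n+2$ with $n\ge1$, there is an $(N,\frac12,0)$-instance whose ray has charge $\varepsilon2^{n-1}$.*

### 4.2 A monotone route with few flips

**Theorem 4.2 (Rerouting).** *For every nonempty $Z\subseteq\{0,1\}^N$ and all $Y,d\in\mathbb R^N$, some monotone route satisfies*

$$\sum_i|d_i|f_i(\gamma)\le55\sum_i|d_i|.$$

This route does not depend on true costs. In Proposition 4.1 it reduces the charge to at most $110\varepsilon N$. More generally, if $|e_i|\le\rho|d_i|$ for all $i$, its charge is at most $55\rho\|d\|_1$.

### 4.3 The best possible charge

**Theorem 4.3 (Sharp order).** *For all $N\ge1$ and $\delta,\sigma\in[0,1]$, up to universal constant factors,*

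$$\Psi_{\rm ex}\asymp\varepsilon N\min\Big\{N,\Big(\delta+\frac{\sigma}{\sqrt N}\Big)^{-1/2}\Big\},\qquad \Psi_{\rm dep}\asymp\varepsilon N\min\Big\{N,\Big(\delta+\frac{\sigma}{N}\Big)^{-1/2}\Big\}.$$

| Regime | Exogenous errors | Dependent errors |
|---|---|---|
| $\delta$ bounded away from zero | $\varepsilon N$ | $\varepsilon N$ |
| $\delta=0,\ \sigma=1$ | $\varepsilon N^{5/4}$ | $\varepsilon N^{3/2}$ |
| $\delta=0,\ \sigma=0$ | $\varepsilon N^2$ | $\varepsilon N^2$ |

**Proposition 4.4 (Three routes).** *In every $(N,\delta,\sigma)$-instance:*

1. *Completing the actions one at a time gives $J\le\varepsilon N^2$.*
2. *If $\delta>0$, then for every realization some monotone route has $J\le\varepsilon N(332+20\delta^{-1/2})$.*
3. *If $\sigma>0$, the ray has $\mathbb EJ\le2\varepsilon N^{5/4}\sigma^{-1/2}$ for exogenous errors and $\mathbb EJ\le\varepsilon N^{3/2}\sigma^{-1/2}$ for dependent errors.*

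### 4.4 Two barriers to every route

**Theorem 4.5 (Unavoidable switches).** *There is a universal $c>0$ such that, for all $N\ge1$ and $\delta,\sigma\in[0,1]$, the following $(N,\delta,\sigma)$-instances exist. In both, the errors do not vary with the action.*

1. *A unit-capacity flow instance with exogenous errors in which, with probability at least $c$, every route has*
$$J\ge c\,\varepsilon N\min\{N,(\delta+\sigma/\sqrt N)^{-1/2}\}.$$
2. *An instance with dependent errors in which, with probability at least $c$, every route has*
$$J\ge c\,\varepsilon N\min\{N,(\delta+\sigma/N)^{-1/2}\}.$$

*If $N\ge8$ and $\delta+\sigma/\sqrt N\le1/576$, then on the event in part 1 we also have $r(\mathbf 0)=r(\mathbf 1)=0$, while the right side of (1) obeys the same lower bound as $J$.*

The last clause shows that a sharper envelope cannot remove the loss. The loss remains when the integral is evaluated exactly.

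## 5 Rerouting the Response

The route in Theorem 4.2 moves an action slightly faster when that action favors the current decision. Every switch must then make progress proportional to its size. The difficulty is that the speeds depend on the decisions encountered, so a run cannot be aimed at an exact point. We therefore run from both endpoints into a box on which the decision is constant.

Replacing $z_i$ by $1-z_i$ and negating its costs preserves all cost differences. We may thus assume that $d=-\ell$ with $\ell\ge0$.

**Algorithm 1: Two-sided rerouting**

1. Compute $z^\circ=z(\frac12\mathbf 1)$ and set $b=\frac12z^\circ+\frac18\mathbf 1$.
2. From $\mathbf 0$, move for unit time with velocity $b\circ(\mathbf 1+z/5)$, where $z$ is the current decision. Call the endpoint $p$.
3. Repeat steps 1–2 after substituting $a\mapsto\mathbf 1-a$ and $z\mapsto\mathbf 1-z$. In the original coordinates, this gives a decreasing path from $\mathbf 1$ to a point $q$.
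4. Return the first path, followed by the segment $[p,q]$ and the reverse of the second path.

## 6 Discussion

The size of the normal-fan charge depends on which costs respond. Comparable responses let the analyst steer around repeated switches. Nearly immobile costs can form barriers, and Gaussian variation removes those barriers only in part.

Rerouting controls the charge, but the envelope must still be verified along the new route. The barriers do not apply to a plain top-$k$ quota. There, barring degenerate ties, completing actions one at a time exchanges one pair per switch and pays at most $2\varepsilon N$. The held-out test of Anonymous (2026) is also unaffected.

For errors with arbitrary nonlinear dependence on the action, Theorem 4.2 still gives $55\varepsilon N/\delta$. We do not know whether $\delta^{-1/2}$ is attainable in that larger model.

## A Proofs of the Upper Bounds

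### A.1 Two-Sided Rerouting

*Proof of Theorem 4.2.* Use the notation of Algorithm 1.

**The central box.** Let $B=\frac12z^\circ+[0,\frac12]^N$. Moving from $\frac12\mathbf 1$ to $a\in B$ changes the cost of $x\in Z$ by $-\sum_i\ell_i(a_i-\frac12)x_i$. This quantity is minimized at $x=z^\circ$. The optimal set at $a$ therefore contains $z^\circ$ and is contained in the optimal set at $\frac12\mathbf 1$. Hence $z(a)=z^\circ$ throughout $B$.

**The forward run.** Put $\omega=\ell\circ b$ and start with $z=z(\mathbf 0)$. Under the velocity associated with $z$, the cost of $x$ falls at rate

$$R_z(x)=\sum_i\omega_i(1+z_i/5)x_i.$$

Move until continuing at this velocity would immediately select some $z'\ne z$. Among the currently optimal vectors, $z'$ is the first in priority order to maximize $R_z$. Moreover, $R_z(z')>R_z(z)$. Otherwise $z'$ would have priority over $z$ and would tie with it at this point and along the preceding segment, contradicting the selection of $z$.

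Now adopt the velocity associated with $z'$. The difference

$$R_{z'}(x)-R_z(x)=\tfrac15\sum_i\omega_i(z_i'-z_i)x_i$$

is maximized at $x=z'$. Thus the currently optimal vectors maximizing $R_{z'}$ include $z'$ and all maximize $R_z$. Consequently, $z'$ is selected on the next segment.

Let $w_+$ and $w_-$ be the total $\omega$-weights of the coordinates added and dropped in this switch. The inequality $R_z(z')>R_z(z)$ reads $w_+>\frac65w_-$. Hence $\omega^\top z$ strictly increases, so the run has finitely many segments. It also follows that

$$w_++w_-\le11(w_+-w_-)=11\,\omega^\top(z'-z).\tag{2}$$

At time one, $b\le p\le\frac65b$, so $p\in\frac12z^\circ+[\frac18,\frac14]^N$. This point is interior to $B$, and the last decision is therefore $z^\circ$. Sum (2), using $b_i\ge\frac18$ and $\omega^\top z^\circ=\frac58\ell^\top z^\circ$. The flips of the forward run satisfy

$$\sum_i\ell_if_i\le8\cdot11\cdot\tfrac58\,\ell^\top z^\circ=55\,\ell^\top z^\circ.$$

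**Joining the runs.** Up to a term common to all decisions, the substitution in step 3 gives the cost vector $\ell-Y-\ell\circ a$. This problem has the same form, with central decision $\mathbf 1-z^\circ$. Its run has weighted flips at most $55\,\ell^\top(\mathbf 1-z^\circ)$. In the original coordinates it ends at $q\in\frac12z^\circ+[\frac14,\frac38]^N$.

Thus $p\le q$, and $[p,q]$ lies in the interior of $B$. The joined route is monotone and has no additional switch. Adding the two bounds proves the theorem. □

### A.2 Variation Along a Randomly Shifted Line

For a path of cost vectors and $g\in\mathbb R^N$, write $V_g=\sum_t|g^\top\Delta_t|$.

**Lemma A.1 (Planar crossing bound).** *Fix $y,v,g\in\mathbb R^N$. Let $s$ be a real random variable with density at most $\phi$. Along the cost path $y+tv+sg$, $0<t<1$,*

$$\mathbb EV_g\le\sqrt{\phi\,\|v\|_1\|g\|_1}.$$

*Proof.* The nontrivial pairwise cost comparisons form a finite line arrangement in the strip $(t,s)\in(0,1)\times\mathbb R$. The decision is constant on each open cell. For an edge $W$ of the arrangement, let $\Delta_W$ be the difference between the decisions on its two sides. Let $|W|_t$ and $|W|_s$ be the lengths of its projections on the two axes, and let $\pi_W$ be the probability that $s$ lies in the latter projection. Then $\mathbb EV_g=\sum_W|g^\top\Delta_W|\pi_W$.

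Adding the optimality inequalities at two points shows that $v^\top z$ is nonincreasing in $t$ and $g^\top z$ is nonincreasing in $s$. Their ranges have lengths at most $\|v\|_1$ and $\|g\|_1$. Averaging over $s$ in the first case and over $t$ in the second gives

$$\sum_W|v^\top\Delta_W|\,\pi_W\le\|v\|_1,\qquad\sum_W|g^\top\Delta_W|\,|W|_t\le\|g\|_1.\tag{3}$$

On $W$ we have $(y+tv+sg)^\top\Delta_W=0$. If $g^\top\Delta_W\ne0$, then $W$ is bounded and $|g^\top\Delta_W||W|_s=|v^\top\Delta_W||W|_t$. Since $\pi_W\le\phi|W|_s$,

$$\big(|g^\top\Delta_W|\pi_W\big)^2\le\phi\,\big(|v^\top\Delta_W|\pi_W\big)\big(|g^\top\Delta_W||W|_t\big).$$

Take square roots, sum over $W$, and apply Cauchy–Schwarz with (3). □

### A.3 The Three Routes

*Proof of Proposition 4.4.* **Part 1.** While only $a_i$ moves, the preferred vector with $z_i=0$ and the preferred vector with $z_i=1$ remain fixed. Their cost difference is monotone, so the decision changes at most once on that closed segment. There are at most $N$ switches, each charged at most $\varepsilon N$.

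**Part 2.** Assume $d=-\ell$. For $u\in[-\frac14,\frac14]^N$, set

$$p_i=\frac{\delta(\frac12+u_i)}{\ell_i},\qquad q_i=1-\frac{\delta(\frac12-u_i)}{\ell_i}.$$

Then $\mathbf 0\le p\le q\le\mathbf 1$. Use Theorem 4.2 from $\mathbf 0$ to $p$, a straight segment from $p$ to $q$, and Theorem 4.2 from $q$ to $\mathbf 1$.

On each outer part, every predicted cost moves by an amount in $[\delta/4,3\delta/4]$. Each outer part therefore has at most $165N$ flips. Together with possible switches at the two junctions, they contribute at most $332\varepsilon N$.

On the middle segment, predicted costs and errors are

$$Y-\tfrac\delta2\mathbf 1-\delta u-t(\ell-\delta\mathbf 1)\qquad\text{and}\qquad(1-t)e^0+te^1+2\varepsilon\,\theta\circ u.$$

Here $e^0,e^1$ are the errors at $p,q$ when $u=0$, and $\theta_i=\delta e_i'/(2\varepsilon\ell_i)$. The slope $e_i'$ is at most $2\varepsilon$ in absolute value, so $|\theta_i|\le1$.

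For $j\in\{0,1\}$ and $k\ge0$, define $g_{j0}=e^j/\varepsilon$ and $g_{j,k+1}=\theta\circ g_{jk}$. All these vectors lie in $[-1,1]^N$. Choose

$$u=\sum_{j,k}s_{jk}g_{jk},\qquad s_{jk}\text{ independent and uniform on }[-2^{-k-4},2^{-k-4}].$$

Then $\|u\|_\infty\le\frac14$ and $\theta\circ u=\sum s_{jk}g_{j,k+1}$. At every time, the error is thus a combination of the $g_{jk}$ with coefficients at most $\varepsilon2^{-k}$ in absolute value. The middle charge is at most $\varepsilon\sum_{j,k}2^{-k}V_{g_{jk}}$.

Condition on all variables except $s_{jk}$. The scalar $-\delta s_{jk}$ has density at most $2^{k+3}/\delta$, so Lemma A.1 gives $\mathbb EV_{g_{jk}}\le N\sqrt{2^{k+3}/\delta}$. The expected middle charge is at most

$$2\sqrt8\,\varepsilon N\delta^{-1/2}\sum_{k\ge0}2^{-k/2}<20\,\varepsilon N\delta^{-1/2}.$$

Some choice of $u$ meets this bound.

**Part 3.** For fixed $g\ne0$, write $\sigma G$ as $sg$ plus an independent vector orthogonal to $g$. The Gaussian scalar $s$ has density at most $\|g\|_2/\sigma$. Conditioning on the orthogonal part and applying Lemma A.1 gives, along the ray,

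$$\mathbb EV_g\le\sqrt{N\|g\|_1\|g\|_2/\sigma}.\tag{4}$$

Since $e(t\mathbf 1)=(1-t)e(\mathbf 0)+te(\mathbf 1)$, we have $J\le V_{e(\mathbf 0)}+V_{e(\mathbf 1)}$. For exogenous errors, (4) bounds each expectation by $\varepsilon N^{5/4}\sigma^{-1/2}$.

For dependent errors, use $J\le\varepsilon\sum_if_i$. Applying (4) to the $i$th unit vector gives $\mathbb Ef_i\le\sqrt{N/\sigma}$. □

## B Proofs of the Lower Bounds

### B.1 The Exponential Ray

*Proof of Proposition 4.1.* Put $t_j=j2^{-n}$ for $0\le j<2^n$. Let $z^j$ list the $n$ binary digits of $t_j$, the $2n+1$ binary digits of $t_j^2/2$, and the complements of all these digits. Take $Z=\{z^j\}$.

Assign $(Y,d)=(0,-\frac12-2^{-i})$ to digit $i$ of the first number, $(2^{-i},-\frac12)$ to digit $i$ of the second, and $(0,-\frac12)$ to each complement. Every $z^j$ has $3n+1$ ones, so its cost on the ray is

$$t_j^2/2-tt_j-(3n+1)t/2.$$

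The optimizer selects the $t_j$ nearest to $t$ and visits all indices in order. Put error $\varepsilon$ on the last digit of $t_j$ and zero elsewhere. Each of the $2^{n-1}$ switches from an even to an odd index is charged $\varepsilon$. □

### B.2 Levels That Cannot Be Skipped

Both barriers use $T\le N/4$ *bundles*, each containing $L=\lfloor N/(4T)\rfloor$ variables. Put

$$n=LT\in[N/8,N/4],\qquad\eta=L/T=n/T^2.$$

Bundle variables have $\bar y_i=0$ and $d_i=-1$. All other variables have $d_i=-\delta$, and unused variables are fixed at zero.

A decision of *level* $j$ takes any $j$ whole bundles and makes a separate choice on the remaining variables. The least predicted cost at level $j$ is $A_a(j)+H_a(j)$. Here $H_a(j)$ is the least cost of the separate choice, and $A_a(j)$ is the sum of the $j$ smallest bundle costs. In particular, $A_a$ is convex for every $a$.

**Lemma B.1 (Barrier level).** *Fix $j$. Suppose that for every $a\in[0,1]^N$ there is a slope $\mu$ with $H_a(l)>H_a(j)+\mu(l-j)$ for all $l\ne j$. Then no switch on any route passes from a level below $j$ to a level above $j$.*

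*Proof.* Both levels of such a switch would minimize $A_a+H_a$ at the same $a$. By the hypothesis and the convexity of $A_a$, the value at $j$ would lie strictly below the chord between them. This contradicts their optimality. □

When errors do not vary with the action, $J$ is the total upward variation of $e^\top z$ along the route. We use this fact in each example below.

**A base example.** Take $N$ parallel unit-capacity arcs, so that $Z=\{0,1\}^N$. Set $\bar y_i=\frac12$, $d_i=-1$ and $e_i=\varepsilon$. Each variable changes from 0 to 1 between the endpoints with probability at least $\Pr(|G_i|<\frac12)>\frac13$, and none changes the other way. By Markov's inequality applied to the number of unchanged variables, at least $N/4$ change with probability at least $1/9$. Every route then has $J\ge\varepsilon N/4$. This proves either lower bound whenever its minimum is bounded by a universal constant.

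### B.3 The Flow Barrier

*Proof of Theorem 4.5, part 1 and the final clause.* Let $\lambda=\delta+\sigma/\sqrt N$. Let $T$ be the largest even integer at most $\min\{N/4,\lambda^{-1/2}/12\}$. If $T<2$, use the base example. Otherwise $T$ is at least half this minimum. The latter case holds exactly when $N\ge8$ and $\lambda\le1/576$.

**The network.** A *link* is a directed path of unit-capacity arcs. Use a source, a hub, two nodes $x,y$ and a sink, joined as follows.

- The $T$ bundles are parallel links from the source to the hub.
- For $1\le j\le T$, entry link $j$ runs from the hub to $x$ if $j$ is odd, and to $y$ if $j$ is even.
- Exit link $j$ runs to the sink from $y$ if $j$ is odd, and from $x$ if $j$ is even.
- A bridge of $n$ arcs runs from $x$ to $y$.

Entry $j$ and exit $j$ each have $L$ arcs and total mean baseline cost $\eta(j-\frac12)/2$. The bridge has mean baseline cost zero. The error is $\varepsilon$ on each bridge arc and zero elsewhere. There are $4n\le N$ arcs. Decisions are integral flows of any value, and the level is the flow value.

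**A uniform event.** By Chebyshev's inequality and a union bound, with probability at least $3/4$ the total noise on every link is at most $2\sigma\sqrt N$ in absolute value. Work on this event and put $\zeta=2N\lambda$. At every $a$, the cost of each entry, each exit and the bridge is within $\zeta$ of its mean baseline cost. Also $\eta\ge N/(8T^2)\ge9\zeta$ and $\eta>0$, so $\eta>8\zeta$.

Using the first $j$ entries and the first $j$ exits is feasible, and fills the bridge exactly when $j$ is odd. Any other choice of $j$ entries and $j$ exits costs at least $\eta/2-2\zeta$ more and saves at most $\zeta$ on the bridge. The first choice is therefore uniquely optimal. It follows that

$$\big|H_a(j)-H_a(j-1)-\eta(j-\tfrac12)\big|\le3\zeta.$$

These increments strictly increase, so Lemma B.1 applies to every level.

**Crossing the levels.** At $a=\mathbf 0$, every increment of $A_a+H_a$ is at least $\eta/2-4\zeta>0$. At $a=\mathbf 1$, every increment is at most $\eta(T-\frac12)-L+4\zeta=-\eta/2+4\zeta<0$. Every route thus starts at level 0, ends at level $T$, and first visits the levels in increasing order.

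At level $j$, we have $e^\top z=\varepsilon n\,(j\bmod2)$. Its upward and downward variations are therefore both at least $\varepsilon nT/2\ge\varepsilon NT/16$. This proves part 1.

The endpoint decisions avoid the bridge, and the error only raises bridge costs. They are thus optimal for true cost, so $r(\mathbf 0)=r(\mathbf 1)=0$. By the identity in (1), the right side of (1) equals the downward variation. This proves the final clause. □

### B.4 The Dependent-Error Barrier

The bridge carries noise of order $\sigma\sqrt N$, which limits the number of levels. We replace it by two distant configurations whose costs are much closer.

**Lemma B.2 (Distant near-ties).** *For every $k$ at least a universal $k_0$, there are disjoint nonempty $K_0,K_1\subset\{0,1\}^k$ whose union has minimum Hamming distance at least $k/100$, with the following property. For $G\sim\mathcal N(0,I_k)$, with probability at least $0.4$:*

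- *the minima of $G^\top w$ over $K_0$ and $K_1$ differ by at most $10$;*
- *within each class, every other word costs more than $10^{-4}$ above the best.*

*Proof.* Let $K$ be a maximal set with pairwise distances at least $k/100$, and write $\bar w=2w-\mathbf 1$. By maximality, some $w\in K$ is within distance $k/100$ of the indicator vector of $\{i:G_i<0\}$. For this word, Cauchy–Schwarz gives

$$G^\top\bar w\le-\|G\|_1+\tfrac15\sqrt k\,\|G\|_2.$$

The right side divided by $k$ converges in probability to $-\sqrt{2/\pi}+\frac15<-\frac12$. For large $k$, the cheapest word therefore satisfies $G^\top\bar w\le-k/2$ with probability at least $0.9$.

For $w\in K$, define

$$U_w=\{x:\ x^\top\bar w\le-k/2,\ \ x^\top(w'-w)>10\text{ for all }w'\in K\setminus\{w\}\}.$$

Translating $x$ by $(10/k)\bar w$ lowers each gap $x^\top(w'-w)$ by at most 10. Thus $w$ remains uniquely cheapest, and the translated sets are disjoint. On $U_w$, this translation multiplies the Gaussian density by

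$$\exp\{-(10/k)x^\top\bar w-50/k\}\ge\exp(4)\qquad(k\ge50).$$

Hence $\sum_w\Pr(G\in U_w)\le\exp(-4)<0.02$. The two cheapest words are consequently within 10 of each other with probability at least $0.88$.

A random two-coloring of $K$ separates these two words with probability $1/2$. Some fixed coloring $K_0,K_1$ therefore gives the first property with probability at least $0.44$.

Fix a class and a coordinate $i$ on which its words do not all agree. The best cost with $w_i=1$ minus the best cost with $w_i=0$ equals $G_i$ plus a function of the other coordinates. This difference lies in $[-\xi,\xi]$ with probability at most $\xi$. If the two best words in the class are within $\xi$, that event occurs for at least $k/100$ coordinates. By Markov's inequality, this has probability at most $100\xi$. Taking $\xi=10^{-4}$ loses at most $0.02$ over both classes. □

*Proof of Theorem 4.5, part 2.* If $\sigma=0$, use part 1. Otherwise set

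$$\lambda=\delta+\frac\sigma N,\qquad R=\Big\lceil\Big(\frac{10^4N\lambda}{\sigma}\Big)^2\Big\rceil,\qquad\tau=\sigma\sqrt R,\qquad k=\Big\lfloor\frac N{4R}\Big\rfloor.$$

Then $10^4N\lambda\le\tau\le2\cdot10^4N\lambda$. If $k<k_0$, then $R>N/(4k_0)$, so $\sigma/\sqrt N=O(\lambda)$ and part 1 again suffices. Assume $k\ge k_0$, which gives $kR\ge N/8$.

Let $T=\lfloor\min\{N/4,\lambda^{-1/2}/4000\}\rfloor$. If $T<20$, use the base example. Otherwise

$$\eta\ge\frac N{8T^2}\ge2\cdot10^6N\lambda\ge\max\{100\tau,\ 2\cdot10^6\sigma\}.\tag{5}$$

**The decisions.** Besides the bundles, use $T+1$ toll variables, with mean baseline cost $\eta j^2/2$ for toll $j\in\{0,\dots,T\}$. Also use $k$ blocks of $R$ label variables with mean baseline cost zero. There are at most $N$ variables in total. A decision of level $j$ takes any $j$ bundles, toll $j$ alone, and a word of $K_{j\bmod2}$ with each bit repeated across its block.

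The block noises are independent Gaussians with standard deviation $\tau$. Work on the event of Lemma B.2 for these noises divided by $\tau$. Actions lower the combined label and toll cost of any decision by between 0 and $\delta N\le10^{-4}\tau$. The best words $w_0\in K_0$ and $w_1\in K_1$ therefore stay the same at every $a$.

Set the error to $\varepsilon(w_1-w_0)$, repeated across the label blocks, and to zero elsewhere. For optimal decisions, $e^\top z$ depends only on the parity of the level. Its odd value exceeds its even value by

$$\varepsilon R\|w_1-w_0\|_1\ge\varepsilon N/800.\tag{6}$$

**Most levels are barriers.** Write $\sigma G_j$ for the noise on toll $j$. Call $j$ *good* if $\sigma|G_l-G_j|\le\eta(l-j)^2/8$ for all $l\ne j$. By Chebyshev's inequality and (5),

$$\Pr(j\text{ is not good})\le\sum_{l\ne j}\frac{128\sigma^2}{\eta^2(l-j)^4}<10^{-3}.$$

Labels and actions contribute at most $11\tau\le\eta/8$ in absolute value to $H_a(l)-H_a(j)$. Thus a good level satisfies

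$$H_a(l)\ge H_a(j)+\eta j(l-j)+\eta(l-j)^2/4\qquad\text{for all }a,l.\tag{7}$$

In particular, Lemma B.1 applies to it.

Let $X$ be the sum, over bundles, of the absolute total noise on each bundle. Since $L\ge\eta\ge2\cdot10^6\sigma^2$, we have $\mathbb EX\le T\sigma\sqrt L\le n/1400$. Require that $X\le n/100$, that levels 0 and $T$ be good, and that at most $T/10$ levels fail to be good. By Markov's inequality and a union bound, these requirements fail with probability at most $1/14+0.002+0.02$. Together with the event of Lemma B.2, they hold with probability at least $1/4$.

**Crossing the levels.** At $a=\mathbf 0$, inequality (7) shows that level $l$ costs at least $\eta l^2/4-X$ more than level 0. Since $n=\eta T^2$, every optimal level is at most $T/5$. At $a=\mathbf 1$, use (7) with $j=T$ and $\eta T=L$. Level $l$ costs at least $\eta(T-l)^2/4-X$ more than level $T$, so every optimal level is at least $4T/5$.

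The interval $[T/5,4T/5]$ contains at least $3T/10-2$ disjoint pairs $(2i,2i+1)$. At least $T/5-2\ge T/10$ of them consist of two good levels. Every route first visits these levels in increasing order. By (6), its charge is at least $\varepsilon NT/8000$. □

### B.5 Matching the Bounds

*Proof of Theorem 4.3.* Take the smallest bound in Proposition 4.4. Apply

$$\min\{x^{-1/2},y^{-1/2}\}\le\sqrt2\,(x+y)^{-1/2}$$

with $x=\delta$, and with $y=\sigma/\sqrt N$ for exogenous errors or $y=\sigma/N$ for dependent errors. This gives both upper bounds. Since $J\ge0$, taking expectations in Theorem 4.5 gives the matching lower bounds. □
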